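# Robust Recovery of Low Rank Matrices at the Injectivity Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how few linear measurements suffice to recover every $m\times n$ matrix of rank $r$ in polynomial time, with an error proportional to the noise. Over the complex numbers, fewer than $2r(m+n-2r)$ measurements cannot even distinguish all such matrices. We show that for each fixed rank, $(2+\varepsilon)r(m+n)$ measurements are enough. One sensing map and one deterministic algorithm work for all matrices, low-rank or not, and for all noise vectors, with error constants independent of the dimensions. The map records derivatives of holomorphic differentials on a hyperbolic surface, and its stability comes from the spectral gap of the surface.**

Keywords: Low-rank matrix recovery; injectivity threshold; Wronskian; spectral gap

## I. Introduction

A matrix of size $m\times n$ and small rank $r$ has about $r(m+n)$ degrees of freedom, and one would like to acquire it with about that many linear measurements. A useful scheme should also be *universal*, so that one sensing map serves all matrices. It should be *robust* to noise and to departures from low rank, and it should have an *efficient* recovery algorithm.

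Fazel, Candès, Recht and Parrilo [11] compared two kinds of schemes on these grounds. Sensing the row and column spaces takes only $r(m+n)$ measurements, but it is not universal. Its behavior under noise was analyzed later in [20]. Nuclear norm minimization under the Restricted Isometry Property [22] is universal, robust and efficient, and $O(r(m+n))$ Gaussian measurements suffice [8]. It is, however, considerably less economical. For $m=n$ and $r\ll n$ it needs about $3r(m+n)$ Gaussian measurements to recover even one fixed matrix [3]. Message passing does better empirically on a fixed matrix [23], with no universal guarantee.

The cost of universality alone is known. About $2r(m+n)$ generic measurements are injective on matrices of rank $r$ [10], and over $\mathbb C$ this number is necessary. The algebraic schemes of Roth [24] and of Forbes and Shpilka [12] reach this threshold with efficient recovery from exact data, but they come with no dimension-free error bound. To our knowledge, no scheme near the threshold has been shown to be universal, robust and efficient at once.

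We construct such a scheme for every fixed rank. Thus, to first order, robustness and efficiency require no measurements beyond those needed for injectivity. Section II states the result. Section III describes the sensing map and the algorithm, and the three longer proofs are in the appendices.

Several ingredients have precedents. Restricting a bivariate polynomial to curves and decoding by linear algebra is the approach of [12], [24]. Wronskians certify linear independence in the subspace designs of [16], which were carried over to curves of higher genus in [17]. Expansion controls stability in phase retrieval [1], [15], and we treat false equations by $\ell_1$ decoding as in [9]. The main new steps are a dimension-free lower bound for Wronskians on surfaces with a spectral gap (Theorem 4), and an algorithm that locates the approximate solutions of a corrupted differential equation (Theorem 7).

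### A. Notation

We write $\|X\|_F$ and $\|X\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|$ for the Euclidean or operator norm. The truncated SVD of $X_0$ with $r$ terms is $X_{0,r}$. The orthogonal projection onto a subspace $S$ is $P_S$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $r$ and $\varepsilon$ and may change from line to line.

## II. Sensing and recovery at the injectivity threshold

Let $\mathcal A:\mathbb C^{m\times n}\to\mathbb C^p$ be linear, with $m\le n$. We observe
$$y=\mathcal A(X_0)+z. \tag{1}$$
To give the size of $z$ a meaning, we call $\mathcal A$ *normalized* if its $p\times mn$ coefficient matrix has squared Frobenius norm $mn$. This is the usual scaling, that of a Gaussian map with entries of variance $1/p$.

*1) Ideal case:* For $2r\le m$, the matrices of rank at most $2r$ form a complex cone of dimension $2r(m+n-2r)$. If $p$ is smaller than this, the kernel of $\mathcal A$ meets the cone nontrivially. Two matrices of rank at most $r$ then have the same measurements.

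The following variant of the algebraic schemes nearly meets this bound. Regard $X$ as a polynomial $X(\zeta,\zeta')$, and measure the coefficients of $(\partial_{\zeta'}^jX)(\zeta,\zeta)$ for $0\le j<2r$. Suppose that $X=\sum_{\alpha\le 2r}u_\alpha(\zeta)v_\alpha(\zeta')$ has zero measurements, with the $v_\alpha$ linearly independent. Their Wronskian is not identically zero, so every $u_\alpha$ vanishes.

This scheme is exponentially unstable. The matrix $(1+\zeta)^{n-1}(1-\zeta')^{n-1}$ has Frobenius norm at least $4^{n-1}/n$, while its measurements have size at most $n^{O(r)}2^n$. The trouble is that each factor is very small where the other is large. We will replace polynomials by functions for which this cannot happen.

*2) General $X_0$ and noisy measurements:* Our main result is the following.

**Theorem 1:** Fix an integer $r\ge1$ and $0<\varepsilon\le1$. There are constants $C$ and $n_0$ with the following property. For all $r\le m\le n$ with $n\ge n_0$, there is a normalized map $\mathcal A$ with real coefficients and
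$$p\le(2+\varepsilon)\,r(m+n),$$
together with a deterministic recovery algorithm. For every $X_0$, every $z$ and every integer $t\ge1$, the algorithm computes from (1) a matrix $\hat X$ of rank at most $r$ such that
$$\|\hat X-X_0\|_*\le C\left(\|X_0-X_{0,r}\|_*+\|z\|+2^{-t}\|X_0\|_F\right). \tag{2}$$
It uses at most $C(nt)^{O(1)}$ arithmetic operations, where the exponent is an absolute constant. If $X_0$ and $z$ are real, $\hat X$ can be taken real.

Since $r$ is fixed, (2) contains both error bounds of [11, Theorems 4 and 5], up to the numerical tolerance $2^{-t}$. The algorithm does not need the noise level or any information on the singular values of $X_0$. Over $\mathbb C$, the factor $2$ cannot be lowered.

The theorem has two limitations. The constants are independent of $m$ and $n$, but they grow very quickly with $r$ and $1/\varepsilon$. Also, operations are counted in real arithmetic, and the algorithm is supplied with a table of $n^{O(1)}$ numbers that is fixed along with $\mathcal A$. We do not analyze the cost of preparing the map and this table.

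## III. A scheme based on holomorphic differentials

Throughout, $n$ is large in terms of $r$ and $\varepsilon$, and we set $D=\lfloor\varepsilon n/(32r)\rfloor$.

### A. Sensing

*1) The surface:* Fix a hyperbolic pair of pants with geodesic boundary. Its fundamental group is free on two generators, so two permutations of $D$ letters define a $D$-sheeted cover. Choose them so that their Schreier graph has a spectral gap bounded below independently of $D$, as random permutations do [13]. Let $M$ be the double of this cover along its boundary.

Then $M$ is a $D$-sheeted cover of a fixed closed surface of genus two. It has genus $D+1$, its injectivity radius is bounded below, and it has a reflection $\iota$. Let $\mu$ be the area measure, scaled to have mass one. By the theorem of Brooks and Burger [6], [7], covers of a fixed compact manifold have a uniform spectral gap if their Schreier graphs do. Hence, with an absolute constant, every Lipschitz function $\phi$ on $M$ obeys
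$$\iint|\phi(x)-\phi(x')|^2\,d\mu(x)\,d\mu(x')\le C\int|\nabla\phi|^2\,d\mu. \tag{3}$$

For $k\ge2$, let $H_k$ be the space of holomorphic $k$-differentials on $M$. The Riemann–Roch theorem gives $\dim H_k=(2k-1)D$.

A *chart at $x$* is a holomorphic covering map from the unit disc to $M$ that sends $0$ to $x$. In such a chart, $f\in H_k$ takes the form
$$f=\Big(\sum_{j\ge0}f^{[j]}(x)\,\zeta^j\Big)d\zeta^k .$$
Changing the chart multiplies each $f^{[j]}(x)$ by a phase. We write $f(x)=f^{[0]}(x)$, and $\|f\|_q$ for the norm of $|f(x)|$ in $L^q(\mu)$.

By Cauchy's estimate, $|f^{[j]}(x)|$ is at most a constant times the average of $|f|$ over a disc of fixed radius about $x$. Such a disc has measure of order $1/D$. Therefore, for $q\in\{1,2,\infty\}$,
$$\|f^{[j]}\|_q\le C\|f\|_q,\qquad \|f\|_\infty\le CD^{1/q}\|f\|_q, \tag{4}$$
where $C$ depends only on $j$ and $k$.

We will work with finitely many points. Partition $M$ into $O(D^5)$ cells of diameter at most $D^{-2}$, and pick a point in each. These points and their reflections are the *nodes*. Each carries half the measure of its cell as its weight. We fix a chart at every node and write $\mathbb E$ for the weighted average over the nodes.

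By Cauchy's estimate again, in suitable charts $f^{[j]}$ varies within a cell by at most $CD^{-2}\|f\|_\infty\le CD^{-1}\|f\|_1$. Thus
$$\left|(\mathbb E|f^{[j]}|^q)^{1/q}-\|f^{[j]}\|_q\right|\le CD^{-1}\|f\|_1 . \tag{5}$$
In particular, $(\mathbb E|f|^q)^{1/q}$ and $\|f\|_q$ agree within a factor of two when $D$ is large.

*2) The sensing map:* Let $a,b\ge2$ be the least integers such that $\dim H_a\ge(1+\varepsilon/4)m$ and $\dim H_b\ge(1+\varepsilon/4)n$. Both are $O(r/\varepsilon)$. The spare dimensions allow us to exclude differentials that are concentrated on a small part of $M$.

The reflection acts on $H_k$ by the conjugate-linear involution $f^\#=\overline{\iota^*f}$. In matching charts, $(f^\#)^{[j]}(x)=\overline{f^{[j]}(\iota x)}$.

**Lemma 2:** There are a constant $\kappa>0$ and subspaces $\mathcal U\subset H_a$, $\mathcal V\subset H_b$ of dimensions $m$, $n$, with orthonormal bases fixed by $\#$, such that every $f$ in either subspace obeys
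$$\|f\|_1\ge2\kappa\|f\|_2,\qquad \mathbb E|f|\ge\kappa\|f\|_2 . \tag{6}$$

Appendix I has the proof. We use these bases, $(f_\alpha)$ and $(g_\beta)$, to identify $\mathbb C^m$ with $\mathcal U$ and $\mathbb C^n$ with $\mathcal V$. For a matrix $X$, put
$$X^{[i,j]}(x)=\sum_{\alpha,\beta}X_{\alpha\beta}\,f_\alpha^{[i]}(x)\,g_\beta^{[j]}(x),\qquad J_x(X)=\big(X^{[i,j]}(x)\big)_{i+j<2r}.$$
Although there are many nodes, these numbers depend on few linear measurements of $X$.

**Lemma 3:** The Hermitian form $X\mapsto\mathbb E\|J_x(X)\|^2$ has rank $p\le(2+\varepsilon)r(m+n)$. Its matrix is real, and its trace is at most $Cmn$.

*Proof:* Regard $X$ as the differential $\sum X_{\alpha\beta}f_\alpha\otimes g_\beta$ on $M\times M$. Near the diagonal it is written $X(\zeta,\zeta')\,d\zeta^a\,d\zeta'^{\,b}$. Suppose that it vanishes to order $s$ along the diagonal. Then the restriction of $X(\zeta,\zeta')/(\zeta-\zeta')^s$ to the diagonal transforms as an element of $H_{a+b+s}$. This element is zero exactly when $X$ vanishes to order $s+1$.

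Vanishing to order $2r$ implies $J_x(X)=0$ for all $x$. Hence
$$p\le\sum_{s=0}^{2r-1}\dim H_{a+b+s}=2r\,(\dim H_a+\dim H_b+2rD).$$
By minimality of $a$ and $b$, the last bracket is at most $(1+\varepsilon/4)(m+n)+6D+2rD$. This is at most $(1+\varepsilon/2)(m+n)$.

The form is real because $\|J_x(\bar X)\|=\|J_{\iota x}(X)\|$ and the nodes are symmetric. For the trace, (4) and (5) give $\sum_\beta|g_\beta^{[j]}(x)|^2\le CD$ at every point, and $\sum_\alpha\mathbb E|f_\alpha^{[i]}|^2\le Cm$. The trace is therefore at most $CmD\le Cmn$. ■

We can thus factor the form as
$$\mathbb E\|J_x(X)\|^2=\omega^2\|\mathcal A(X)\|^2,$$
where $\mathcal A$ is real, normalized and onto $\mathbb C^p$, and $\omega\le C$. This defines our sensing map. The factorization also gives a linear map $y\mapsto(Y_x)$ that sends $\mathcal A(X)$ to $(J_x(X))$ and satisfies $\mathbb E\|Y_x\|^2=\omega^2\|y\|^2$.

*3) Stability:* The next theorem is a quantitative form of the statement that independent functions have a nonzero Wronskian. It is the only place where (3) is used.

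**Theorem 4:** Given $k\ge2$, $\ell\ge1$ and $\kappa',\delta>0$, there is $c>0$, independent of $D$, with the following property. Let $v_1,\dots,v_\ell\in H_k$ be orthonormal, and suppose that $\|v\|_1\ge\kappa'\|v\|_2$ on their span. Then the $\ell\times\ell$ matrix
$$W(x)=\big(v_\alpha^{[j]}(x)\big)_{0\le j<\ell,\ 1\le\alpha\le\ell}$$
has $\sigma_{\min}(W(x))\ge c$ outside a set of measure at most $\delta$.

Appendix II has the proof. Within a cell, $\sigma_{\min}(W(x))$ varies by $O(1/D)$. So for large $D$, the conclusion also holds, with $c/2$, outside a set of nodes of weight at most $\delta$. We use it in this form, and only for finitely many values of the parameters.

**Lemma 5:** Every $Z$ obeys $\mathbb E\|J_x(Z)\|\le C\|Z\|_*$. If $\operatorname{rank}Z\le2r$, then
$$\mathbb E\|J_x(Z)\|\ge c\|Z\|_F . \tag{7}$$

*Proof:* For $Z$ of rank one, the upper bound follows from (4), (5) and the Cauchy–Schwarz inequality. The SVD extends it to all $Z$.

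For (7), write $Z=\sum_{\alpha\le2r}u_\alpha v_\alpha^T$ with the $v_\alpha$ orthonormal, and let $u(x)=(u_\alpha(x))_\alpha$. Then $(Z^{[0,j]}(x))_{j<2r}=W(x)u(x)$. By Minkowski's inequality and (6),
$$\mathbb E\|u(x)\|\ge\Big(\sum_\alpha(\mathbb E|u_\alpha|)^2\Big)^{1/2}\ge\kappa\|Z\|_F .$$
Nodes of total weight $\delta$ contribute at most $2\sqrt\delta\,\|Z\|_F$ to this average. Apply Theorem 4 with $\delta=\kappa^2/16$. ■

### B. Recovery

Let $X=X_{0,r}$. Compute $(Y_x)$ from $y$, and write $Y_x=J_x(X)+E_x$. By Lemma 5 and the bound on $\omega$,
$$e:=\mathbb E\|E_x\|\le C\left(\|X_0-X_{0,r}\|_*+\|z\|\right). \tag{8}$$
In view of (7), it is enough to find a matrix of rank at most $r$ that fits the data to within $Ce$. We reduce this nonconvex problem to a search over a bounded number of parameters.

*1) Equations for the row and column spaces:* At each node, the data contain the $r\times(r+1)$ matrix $(Y_x^{[i,j]})_{i<r,\,j\le r}$. Let $\lambda(x)$ be a unit vector in its nullspace, and define
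$$L_xg=\sum_{j=0}^r\lambda_j(x)\,g^{[j]}(x)\quad(g\in H_b),\qquad t_x=(L_xg_\beta)_\beta\in\mathbb C^n .$$
Define $s_x\in\mathbb C^m$ in the same way, with rows and columns exchanged. One may view $L_xg=0$ as a differential equation of order $r$. The rows of $X$ nearly satisfy it at most nodes, however ill-conditioned $X$ is.

**Lemma 6:** For each fixed $\delta>0$ there are a constant $C_\delta$ and a set $B$ of nodes, of weight at most $\delta$, such that
$$\|Xt_x\|+\|X^Ts_x\|\le C_\delta\|E_x\|\qquad(x\notin B).$$

*Proof:* Write $X=\sum_{\alpha\le r}u_\alpha v_\alpha^T$, now with the $u_\alpha$ orthonormal. Let $W(x)$ be the matrix of Theorem 4 for the $u_\alpha$. The vector $w=(L_xv_\alpha)_\alpha$ has norm $\|Xt_x\|$, and
$$W(x)w=\big(X^{[i,j]}(x)\big)\lambda(x)=-\big(E_x^{[i,j]}\big)\lambda(x).$$
Apply Theorem 4 with $\delta/2$, and argue likewise for $X^T$. ■

The set $B$ is unknown to the algorithm. The next theorem shows that, whatever the data, the equations determine everything except a bounded number of coordinates. It also finds those coordinates.

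**Theorem 7:** Given any unit vectors $\lambda(x)$, one can compute in $Cn^{O(1)}$ operations a subspace $V_0\subset\mathcal V$ of dimension at most $C$ such that
$$\|g\|_2\le C\left(\mathbb E|L_xg|+\|P_{V_0}g\|_2\right)\qquad(g\in\mathcal V). \tag{9}$$

Appendix III has the proof. The same argument gives a subspace $U_0\subset\mathcal U$ for the column equations. Define
$$\nu(Z)=\mathbb E\left(\|Zt_x\|+\|Z^Ts_x\|\right),\qquad \Theta(Z)=P_{U_0}ZP_{V_0}^T .$$
The map $\Theta$ is an orthogonal projection whose range has dimension at most $C$.

Apply (9) to each row of $Z$. Minkowski's inequality gives $\|Z\|_F\le C(\mathbb E\|Zt_x\|+\|ZP_{V_0}^T\|_F)$. Next apply the column version to $ZP_{V_0}^T$, noting that $\|P_{V_0}Z^Ts_x\|\le\|Z^Ts_x\|$. We obtain
$$\|Z\|_F\le C_1\left(\nu(Z)+\|\Theta(Z)\|_F\right)\qquad\text{for all }Z. \tag{10}$$

*2) A convex program:* For $\theta$ in the range of $\Theta$, consider
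$$\text{minimize}\quad \nu(Z)+\|\Theta(Z)-\theta\|_F . \tag{11}$$

**Lemma 8:** If $Z$ is within $\xi$ of the optimal value of (11), then
$$\|Z-X\|_F\le C\left(e+\|\Theta(X)-\theta\|_F+\xi\right).$$

*Proof:* Let $\Delta=Z-X$, and take $B$ from Lemma 6. Split $\nu=\nu_B+\nu_G$ into the contributions of $B$ and of its complement. By (4), (5) and Cauchy–Schwarz, $\nu_B(\Delta)\le C_2\sqrt\delta\,\|\Delta\|_F$. Neither $C_1$ nor $C_2$ depends on $\delta$, so we may fix $\delta$ with $4C_1C_2\sqrt\delta\le1$.

The triangle inequality, used separately on the two sets of nodes, gives
$$\nu(X+\Delta)\ge\nu(X)+\nu(\Delta)-2\nu_G(X)-2\nu_B(\Delta).$$
Comparing the objective at $Z$ with its value at $X$, we find
$$\nu(\Delta)+\|\Theta(\Delta)\|_F\le2\nu_G(X)+2\nu_B(\Delta)+2\|\Theta(X)-\theta\|_F+\xi .$$
The left side is at least $\|\Delta\|_F/C_1$ by (10). On the right, $2\nu_B(\Delta)\le\|\Delta\|_F/(2C_1)$, and $\nu_G(X)\le C_\delta e$ by Lemma 6. ■

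*3) The complete scheme:* Let $\rho(Z)=\mathbb E\|J_x(Z)-Y_x\|$. By Lemma 5, every $Z$ of rank at most $r$ obeys
$$\|Z-X\|_F\le C_3(\rho(Z)+e),\qquad \rho(Z)\le C\|Z-X\|_F+e. \tag{12}$$
With a small constant $c_0$, the scheme is as follows.

- **Sensing:** Measure $y$ with the map $\mathcal A$ of section III-A.
- **Recovery:** Compute $(Y_x)$, $\nu$ and $\Theta$, and set $\hat X=0$. Then repeat the following $t$ times.
  1. Put $\rho=\rho(\hat X)$. Stop if $\rho\le2^{-t}\rho(0)$.
  2. In the range of $\Theta$, form a $c_0\rho$-net of the ball of radius $2C_3\rho$ about $\Theta(\hat X)$.
  3. For each $\theta$ in the net, solve (11) to accuracy $c_0\rho$ and truncate the solution to rank $r$.
  4. Among these matrices and $\hat X$, keep one with the least value of $\rho(\cdot)$.

*Proof of Theorem 1:* We claim that one round replaces $\rho$ by at most $\rho/2+Ce$. This is clear if $\rho<e$, since the residual never increases.

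If $\rho\ge e$, then (12) places $\Theta(X)$ in the ball of step 2. Some $\theta$ in the net is therefore within $c_0\rho$ of $\Theta(X)$. Truncation at most doubles the Frobenius distance to $X$. By Lemma 8 and (12), the corresponding candidate has residual at most $C(e+c_0\rho)$. The claim follows when $c_0$ is small.

Since $\rho(0)\le C\|X\|_F+e$, the output satisfies
$$\|\hat X-X\|_F\le C\left(e+2^{-t}\|X_0\|_F\right).$$
Now $\|\hat X-X_0\|_*\le\sqrt{2r}\,\|\hat X-X\|_F+\|X_0-X\|_*$, so (8) gives (2). For real data we truncate the real part of $\hat X$ to rank $r$, which at most doubles its Frobenius distance to $X$.

Each net has at most $C$ points. By (7), all iterates and all $\theta$ have norm at most $C\rho(0)$. By (10), so do the minimizers of (11). These programs have polynomial size, and the accuracy requested is never finer than $c_02^{-t}\rho(0)$. Each is therefore solved in $C(nt)^{O(1)}$ operations. The same precision suffices for the truncations. ■

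## IV. Conclusions and Future Directions

For matrices of any fixed rank, a universal scheme can be robust and efficient while using only $1+\varepsilon$ times the number of measurements that injectivity requires over $\mathbb C$. Compared with direct sensing of the row and column spaces, the whole price is asymptotically a factor of two.

The main question we leave open is whether the constants in Theorem 1 can be made independent of $r$. Our argument does not give this. Derivatives of order $2r$ force the genus to be of order at most $\varepsilon n/r$, and the bound in Theorem 4 then deteriorates with $r$. It would also be useful to replace the subspaces of Lemma 2 by explicit ones, and to find a version of the scheme with practical constants.

## Appendix I

*Proof of Lemma 2.* We use two facts from convex geometry.

- If a measure $\sigma$ on the unit sphere of $\mathbb R^d$ satisfies $\int uu^Td\sigma=I$, then the body $\{f:\int|\langle f,u\rangle|\,d\sigma\le1\}$ has volume at most $2^d/d!$ [5], [19].
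- Suppose that a symmetric convex body contains the Euclidean unit ball of $\mathbb R^d$ and has at most $v^d$ times its volume. Then for each $m<d$, some $m$-dimensional central section of the body lies in the ball of radius $(4\pi v)^{d/(d-m)}$ [21, Ch. 6].

Let $H$ be the set of elements of $H_a$ fixed by $\#$. It is a real Euclidean space of dimension $d=\dim H_a$. Choose charts measurably, and let $e_1(x),e_2(x)\in H$ represent the functionals $\operatorname{Re}f(x)$ and $\operatorname{Im}f(x)$. Then
$$\int(e_1e_1^T+e_2e_2^T)\,d\mu=I,$$
and $\|e_i(x)\|^2\le Cd$ by (4).

Let $\sigma$ place mass $\|e_i(x)\|^2d\mu(x)$ at $e_i(x)/\|e_i(x)\|$, for $i=1,2$. Then $\int uu^Td\sigma=I$, and
$$\|f\|_1\ge c\,d^{-1/2}\int|\langle f,u\rangle|\,d\sigma .$$
The unit ball of $\|\cdot\|_1$ in $H$ therefore has volume at most $(C\sqrt d)^d/d!$. This is at most $C^d$ times the volume of the Euclidean unit ball, which it contains.

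Since $d/(d-m)\le1+4/\varepsilon$, the second fact gives a real $m$-dimensional subspace on which $\|f\|_1\ge c\|f\|_2$. Let $\mathcal U$ be its complex span. If $f=f_1+if_2$ with $f_1,f_2$ in the real subspace, then $f^\#=f_1-if_2$ and $\|f^\#\|_1=\|f\|_1$. Hence $\|f\|_1\ge\max_i\|f_i\|_1\ge c\|f\|_2/\sqrt2$.

The construction of $\mathcal V$ is the same. The second inequality in (6) follows from the first and (5). ■

## Appendix II

*Proof of Theorem 4.* Here $C$ depends only on $k$ and $\ell$, and $T$ is a large number depending on $k,\ell,\kappa',\delta$. We show that the logarithm of each partial Wronskian is concentrated about its median, and then bound the medians from below.

Let $w_0(x),\dots,w_{\ell-1}(x)\in\mathbb C^\ell$ be the rows of $W(x)$. Put $h_0=0$, and for $1\le j\le\ell$ put
$$F_j=w_0\wedge\dots\wedge w_{j-1},\qquad h_j=\log\|F_j\| .$$
These are the associated curves of $(v_1,\dots,v_\ell)$; see [14, Ch. 2]. By the transformation rule for Wronskians, $F_j$ is a vector of holomorphic $k_j$-differentials, where $k_j=jk+j(j-1)/2$. Since the $v_\alpha$ are independent, $F_j$ has only finitely many zeros.

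In a chart, $h_j$ is the sum of $k_j\log(1-|\zeta|^2)$ and the logarithm of the norm of a holomorphic vector function. The second term is subharmonic. The first has hyperbolic Laplacian $-k_j$. Thus $\Delta h_j\ge-C$ away from the zeros of $F_j$.

*Step 1: concentration.* For a bounded interval $I$, let $\psi(s)$ be the length of $I\cap(-\infty,s]$. The function $\psi(h_j)$ is Lipschitz, lies between $0$ and $|I|$, and vanishes near the zeros of $F_j$. Integration by parts gives
$$\int_{\{h_j\in I\}}|\nabla h_j|^2d\mu=-\int\psi(h_j)\,\Delta h_j\,d\mu\le C|I| . \tag{13}$$

Let $\bar h_j$ be a median of $h_j$. The function $\min\{(h_j-\bar h_j)_+/T,\,1\}$ vanishes on a set of measure at least $1/2$. By (13), its Dirichlet integral is at most $C/T$. By (3), it can equal one only on a set of measure at most $C/T$. The lower tail is treated in the same way, so
$$\mu\{|h_j-\bar h_j|>T\}\le C/T . \tag{14}$$

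*Step 2: second differences of the medians.* We claim that
$$\bar h_{j+1}-2\bar h_j+\bar h_{j-1}\ge-9T\qquad(1\le j<\ell). \tag{15}$$
Let $S_j(x)$ be the span of $w_0(x),\dots,w_{j-1}(x)$, and let $P(x)=P_{S_j(x)}$. In any holomorphic coordinate, $S_j$ is spanned by the derivatives of $(v_1,\dots,v_\ell)$ of order less than $j$. Only the last of these leaves $S_j$ when differentiated. This gives the classical Plücker estimate
$$\|\nabla P\|_F\le C\,\frac{\operatorname{dist}(w_j,S_j)}{\operatorname{dist}(w_{j-1},S_{j-1})}=C\exp(h_{j+1}-2h_j+h_{j-1}). \tag{16}$$

Let $\chi_i$ equal one where $|h_i-\bar h_i|\le T$ and zero where $|h_i-\bar h_i|\ge2T$, and let it be linear in $h_i$ in between. Put $\chi=\chi_{j-1}\chi_j\chi_{j+1}$. By (13), $\int|\nabla\chi|^2d\mu\le C/T$. By (14), $\chi=1$ on a set of measure at least $1/2$.

Suppose that (15) fails. Then (16) gives $\|\nabla P\|_F\le Ce^{-T}$ on the support of $\chi$. The matrix function $R=\chi(I-P)$ is Lipschitz on $M$, and its Dirichlet integral is at most $C/T$. By (3), there is a point $x_0$ with $\chi(x_0)=1$ and
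$$\int\|R(x)-R(x_0)\|_F^2\,d\mu(x)\le C/T .$$

Since $j<\ell$, there is a unit vector $\xi$ with $R(x_0)\xi=\xi$. On the other hand, $R(x)w_0(x)=0$ for every $x$. The unit vector $v=\sum_\alpha\bar\xi_\alpha v_\alpha$ therefore satisfies
$$|v(x)|=\big|\langle(R(x_0)-R(x))w_0(x),\xi\rangle\big|\le\|R(x)-R(x_0)\|_F\,\|w_0(x)\| .$$
As $\int\|w_0\|^2d\mu=\ell$, Cauchy–Schwarz gives $\|v\|_1\le C/\sqrt T$. This is less than $\kappa'$ for large $T$, a contradiction. Hence (15) holds.

*Step 3: conclusion.* By (14) and Cauchy–Schwarz,
$$\kappa'\le\int\|w_0\|\,d\mu\le e^{\bar h_1+T}+C/\sqrt T .$$
So $\bar h_1\ge-2T$ for large $T$. Since $\bar h_0=0$, summing (15) twice gives $\bar h_\ell\ge-5\ell^2T$.

Now $h_\ell=\log|\det W|$, so (14) gives $|\det W|\ge e^{-6\ell^2T}$ outside a set of measure $C/T$. By (4) and Markov's inequality, $\|W\|^2\le T$ outside another such set. Elsewhere,
$$\sigma_{\min}(W)\ge e^{-6\ell^2T}\,T^{-(\ell-1)/2}.$$
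For large $T$, the two exceptional sets have total measure at most $\delta$. ■

## Appendix III

*Proof of Theorem 7.* Write $\nu_q(g)=(\mathbb E|L_xg|^q)^{1/q}$. By (4) and (5), $\nu_q(g)\le C\|g\|_q$ on $H_b$ for $q=1,2,\infty$.

We must locate the elements of $\mathcal V$ on which $\nu_1$ is small. Such an element may be large on a few nodes where the equations are false, so $\nu_2$ need not be small on it. We deal with this by working in the larger space $H_b$, where such peaks can be removed. Three known facts are used.

(a) The orthogonal projection $\Pi$ from square-integrable $b$-differentials onto $H_b$ is the Bers projection. Its norm on $L^1$ and on $L^\infty$ is at most $(2b-1)/(b-1)\le3$, whatever the surface [18, Ch. III].

(b) If a norm on $\mathbb C^h$ is at most the Euclidean norm and has mean $\bar m$ on the unit sphere, then it is at least $\bar m/2$ times the Euclidean norm on some subspace of dimension $\lfloor c\bar m^2h\rfloor$, with $c$ absolute. This is the Dvoretzky–Milman theorem [4, Ch. 7].

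(c) For a real matrix $N$, the maximum of $s^TNs'$ over sign vectors can be attained to within an absolute constant factor in deterministic polynomial time [2].

By (c), in any given subspace of $H_b$ we can find a unit vector that maximizes $\mathbb E|g|$ to within an absolute factor $K$. Indeed, regard the subspace as a real Euclidean space. Up to a factor $\sqrt2$, $\mathbb E|g|$ is the $\ell_1$ norm of $Gg$ for a real matrix $G$. Apply (c) to $GG^T$, and normalize the longer of $G^Ts$ and $G^Ts'$.

*Step 1: the algorithm.* Put $\tau=\kappa/(20K)$. Let $S\subset H_b$ be spanned by the eigenvectors of the form $\nu_2^2$ with eigenvalue at most $\gamma^2$, where $\gamma$ is a constant chosen below. We use only the bounds
$$\nu_2(g)\le\gamma\|g\|_2\quad(g\in S),\qquad \|g-P_Sg\|_2\le\nu_2(g)/\gamma\quad(g\in H_b). \tag{17}$$
Small errors in these bounds are harmless, so approximate eigenvectors would also do.

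Start with $S_0=\{0\}$. In the orthogonal complement of $S_0$ within $S$, find a unit vector $g$ that approximately maximizes $\mathbb E|g|$. If $\mathbb E|g|\ge\tau$, add $g$ to $S_0$ and repeat. When this process stops,
$$\mathbb E|g|\le(\kappa/20)\|g\|_2\qquad(g\in S,\ g\perp S_0). \tag{18}$$

Let $\mathcal N$ be a $(\kappa/40)$-net of the unit ball of $S_0$. For $f\in\mathcal N$, define
$$\phi_f(g)=\mathbb E\big[g(x)\,\overline{\operatorname{sgn}f(x)}\big].$$
Let $V_0$ be the span of the vectors in $\mathcal V$ that represent these functionals on $\mathcal V$.

*Step 2: the dimension is bounded.* Suppose that the process selects $h$ orthonormal vectors $v_1,\dots,v_h$. Each has $\|v_i\|_1\ge\tau/2$. The mean of $\|\cdot\|_1$ on the unit sphere of their span is at least
$$c\int\Big(\frac1h\sum_i|v_i|^2\Big)^{1/2}d\mu\ \ge\ \frac ch\sum_i\|v_i\|_1\ \ge\ c\tau/2 .$$
If $h\ge Cr/\tau^2$, then (b) gives an $(r+1)$-dimensional subspace of $S$ on which $\|v\|_1\ge c\tau\|v\|_2$.

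Apply Theorem 4, with $\delta=1/2$, to an orthonormal basis $(v'_\alpha)$ of this subspace. We obtain
$$\sum_{\alpha=1}^{r+1}\nu_2(v'_\alpha)^2=\mathbb E\|W(x)^T\lambda(x)\|^2\ge c_1,$$
where $c_1>0$ does not depend on $\gamma$. Fix $\gamma$ with $(r+1)\gamma^2<c_1$. The last display then contradicts (17). Hence $\dim S_0$, $|\mathcal N|$ and $\dim V_0$ are all bounded by constants.

*Step 3: removing peaks.* We claim that for each $\beta>0$ there is $\eta>0$, depending only on $\beta,r,\varepsilon$, with the following property. If $\|g\|_2=1$ and $\nu_1(g)\le\eta$, then some $\tilde g\in H_b$ satisfies
$$\|\tilde g\|_2\le1,\qquad\|g-\tilde g\|_1\le\beta,\qquad\nu_2(\tilde g)\le\beta . \tag{19}$$

Let $A$ be a large integer. The sets $\{A^i<|g|\le A^{i+1}\}$ with $1\le i\le A^2$ are disjoint. On one of them, the integral of $|g|^2$ is at most $A^{-2}$. Write this set as $\{R<|g|\le AR\}$.

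Split $g=g_1+g_2+g_3$ according to whether $|g|\le R$, $R<|g|\le AR$, or $|g|>AR$. Then
$$\|g_1\|_\infty\le R,\qquad\|g_2\|_2\le\frac1A,\qquad\|g_3\|_1\le\frac1{AR},\qquad\|g_2+g_3\|_1\le\frac1R\le\frac1A .$$
Put $\tilde g=\Pi g_1=g-\Pi g_2-\Pi g_3$. By (a), we have $\|\tilde g\|_2\le1$, $\|\tilde g\|_\infty\le3R$ and $\|g-\tilde g\|_1\le3/A$. Moreover,
$$\nu_2(\tilde g)^2\le\nu_\infty(\tilde g)\big(\nu_1(g)+\nu_1(\Pi g_3)\big)+\nu_2(\tilde g)\,\nu_2(\Pi g_2)\le CR\eta+C/A .$$
Take $\eta=A^{-A^2-1}$, so that $R\eta\le1/A$. For large $A$, this proves (19).

*Step 4: conclusion.* Choose $\beta$ with $2\beta+2\beta/\gamma\le\kappa/10$, and take $\eta$ from step 3. Let $g\in\mathcal V$ be a unit vector with $\nu_1(g)\le\eta$. Let $f\in\mathcal N$ be nearest to $P_{S_0}\tilde g$.

Pass from $g$ to $\tilde g$, then to $P_S\tilde g$, then to $P_{S_0}\tilde g$, and finally to $f$. By (19), (17), (18) and the choice of the net, in that order,
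$$\mathbb E|g-f|\le2\beta+\frac{2\beta}\gamma+\frac\kappa{20}+\frac\kappa{20}\le\frac\kappa5 .$$
By (6),
$$|\phi_f(g)|\ge\mathbb E|f|-\frac\kappa5\ge\mathbb E|g|-\frac{2\kappa}5>0 .$$
Thus $g$ is not orthogonal to $V_0$. In other words, $\nu_1(g)\ge\eta\|g\|_2$ for every $g\in\mathcal V$ orthogonal to $V_0$.

For general $g\in\mathcal V$, it follows that
$$\eta\,\|g-P_{V_0}g\|_2\le\nu_1(g)+C\|P_{V_0}g\|_2,$$
which gives (9). ■
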